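\documentclass[11pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,booktabs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}

\title[Convergence of the Characteristic Generator]{A Short Proof of the Convergence Rate\\ of the Characteristic Generator}
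\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The characteristic generator of Ding, Duan, Jiao, Li, Yang and Zhang is a one-step generative model built in three stages: a denoiser is fitted to data, the probability flow ODE is solved with $K$ steps of an exponential integrator, and a network is fitted to the simulated trajectories. Their main theorem bounds the time-averaged squared Wasserstein-2 error of this model. We give a short proof of that theorem, for the same estimators and under the same assumptions. The Lipschitz constraints already present in the hypothesis classes allow us to pass from empirical to population risk by counting sample points in the cells of a grid. One inequality of this kind serves both regressions, so that we need neither symmetrization nor a complexity bound for the generator network. The proof also improves the discretization term from $K^{-1}$ to $K^{-2}$ and allows the generator network to be arbitrarily large.
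\end{abstract}

\maketitle

\section{Introduction}

Flow-based generative models turn Gaussian noise into data by solving an ordinary differential equation (ODE) with a learned velocity field~\cite{ABV,Lipman}. Training is a least-squares problem, but every sample costs many network evaluations. Distillation methods avoid this cost by learning the solution map of the ODE itself~\cite{Song,BAV}.

Ding, Duan, Jiao, Li, Yang and Zhang~\cite{Ding} proved an end-to-end convergence rate for such a method, the characteristic generator. Their proof establishes a separate oracle inequality for each of its two regressions, using offset Rademacher complexity and VC-dimension. The second inequality passes through six versions of the risk. The networks in both regressions, however, are constrained to be Lipschitz, and the labels in the second are deterministic functions of the initial point of a trajectory. This suggests a question:
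\begin{quote}
\emph{How much of the statistical analysis follows from the Lipschitz constraints alone?}
\end{quote}
We show that all of it does, except for the control of the label noise in denoiser matching. That remaining part is a union bound for fixed design points.

\subsection{Contributions}
The proof differs from that of~\cite{Ding} in three main ways.
\begin{enumerate}[(i)]
\item Both generalization steps follow from one cell-counting inequality (Lemma~\ref{lem:cells}). Apart from a Gaussian tail bound, its only probabilistic input is the variance of a binomial variable.
\item The empirical risk of the generator is a squared $L^2$-norm in which two random times are rounded down to the grid. The triangle inequality then treats quadrature error and teacher error together (Theorem~\ref{thm:main}).
\item In the analysis of the integrator, we use the time regularity of the learned denoiser instead of the true one. The time-averaged matching error then appears directly and need not be transferred to the grid. This also gives the rate $K^{-2}$ (Theorem~\ref{thm:ei}).
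\end{enumerate}

\subsection{Main Results}
The assumptions on the prior $\mu_0$ and the target $\mu_1$ are those of~\cite{Ding}, except that $\nu$ need not have a density.

\begin{assumption}\label{as:prior}
$\mu_0=\mathcal N(0,I_d)$.
\end{assumption}

\begin{assumption}\label{as:target}
$\mu_1=\mathcal N(0,\sigma^2I_d)*\nu$ for some $\sigma>0$ and some probability measure $\nu$ on $[0,1]^d$.
\end{assumption}

Let $(\mu_t)$ be the interpolating distributions, $T<1$ the stopping time, and $\wh g_{t,s}$ the learned map from time $t$ to time $s$. These are defined in Section~\ref{sec:method}. The error is measured by
\[
\cD(\wh g)=\frac{2}{T^2}\int_0^T\!\!\int_t^T W_2^2\big((\wh g_{t,s})_\sharp\mu_t,\mu_s\big)\dd s\dd t .
\]

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under Assumptions~\ref{as:prior} and~\ref{as:target}, the generator trained from $n$ data points and $m$ simulated trajectories of $K$ steps satisfies
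\[
\E\,\cD(\wh g)\le C\Phi_T\Big\{n^{-\frac2{d+3}}\log^2n+\frac1{K^2}\Big\}
+C\Big\{m^{-\frac2{d+4}}\log m+\frac{\log m}{K^2}\Big\},
\]
where $\Phi_T$ is given by~\eqref{eq:phi}.
\end{theorem}

This implies~\cite[Theorem 3.10]{Ding}, as Table~\ref{tab:rates} shows term by term.

\begin{table}[htbp]
\caption{The terms of the error bound, up to constants.}\label{tab:rates}
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Source of error} & \textbf{Ding et al.} & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Denoiser matching & $\Phi_Tn^{-2/(d+3)}\log^2n$ & $\Phi_Tn^{-2/(d+3)}\log^2n$\\
Time discretization & $(\Phi_T+\log m)K^{-1}$ & $(\Phi_T+\log m)K^{-2}$\\
Characteristic fitting & $m^{-2/(d+4)}\log^2m$ & $m^{-2/(d+4)}\log m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries and Notations}
We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|_{\op}$ for the Euclidean, maximum and operator norms, $y_+=\max\{y,0\}$, and $Pu=\int u\dd P$. The quantity $W_2^2(\mu,\mu')$ is the infimum of $\E|X-X'|^2$ over couplings of $\mu$ and $\mu'$. The class $N(L,S)$ consists of the feedforward networks with depth at most $L$ and at most $S$ nonzero weights and biases. As in~\cite{Ding}, the activations are ReLU, $y\mapsto y_+$, and ReQU, $y\mapsto y_+^2$. A bound on a derivative of a network means the corresponding Lipschitz bound.

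Throughout, $T\in(1/2,1)$, $n,m\ge2$ and $K\ge1$. Constants $C$ may depend on $d$, $\sigma$, the fixed interpolant, and an upper bound for the design constants of Section~\ref{sec:classes}. They never depend on $n$, $m$, $K$, $T$ or $\nu$.

\subsection{Organization}
Section~\ref{sec:method} recalls the method, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} discusses their scope. The appendices contain the related work and all proofs.

\section{Characteristic Generative Learning}\label{sec:method}

This section recalls the construction of~\cite{Ding}.

\subsection{Probability Flow ODE}
Let $X_0,W\sim\mathcal N(0,I_d)$ and $U\sim\nu$ be independent, and put $X_1=U+\sigma W$. Let $\mu_t$ be the law of the interpolant $X_t=\alpha_tX_0+\beta_tX_1$. We use only the following part of the hypotheses placed on the coefficients in~\cite{Ding}.

\begin{condition}\label{cond}
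The function $\alpha$ is nonincreasing from $\alpha_0=1$ to $\alpha_1=0$, and $\beta$ is nondecreasing from $\beta_0=0$ to $\beta_1=1$. Both are positive on $(0,1)$, and $\alpha^2,\beta\in C^1([0,1])$.
\end{condition}

Assumptions~\ref{as:prior} and~\ref{as:target} and Condition~\ref{cond} are in force from now on. Set
\begin{equation}\label{eq:phi}
\phi_t=\dot\beta_t-\frac{\dot\alpha_t}{\alpha_t}\beta_t\ge0,\qquad
\Phi_T=\int_0^T\phi_t^2\dd t .
\end{equation}
The denoiser is $D^*(t,x)=\E[X_1\mid X_t=x]$, and the velocity is
\begin{equation}\label{eq:b}
b^*(t,x)=\E[\dot X_t\mid X_t=x]=\frac{\dot\alpha_t}{\alpha_t}x+\phi_tD^*(t,x).
\end{equation}
For $t,s\in[0,T]$, in either order, $g^*_{t,s}$ denotes the flow of $\dot x=b^*(t,x)$ from time $t$ to time $s$. The characteristic starting at $z$ is $Z_t(z)=g^*_{0,t}(z)$.

\subsection{Denoiser Matching}
The sample $\cS$ consists of $n$ independent triples $(t^i,X_0^i,X_1^i)$ with law $\mathrm{Unif}[0,T]\otimes\mu_0\otimes\mu_1$. With $X^i=\alpha_{t^i}X_0^i+\beta_{t^i}X_1^i$, the estimator $\wh D$ minimizes
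\[
\frac1n\sum_{i=1}^n|X_1^i-D(t^i,X^i)|^2
\]
over a class $\sD$. The error of a denoiser $D$ is
\[
\cE_T(D)=\frac1T\int_0^T\E|D(t,X_t)-D^*(t,X_t)|^2\dd t .
\]

\subsection{Exponential Integrator Sampling}
Let $h=T/K$ and $t_k=kh$. The numerical characteristic is defined by $\wh Z_0(z)=z$ and $\wh Z_{k+1}=E_k(\wh Z_k)$, where
\begin{equation}\label{eq:ei}
E_k(x)=\frac{\alpha_{t_{k+1}}}{\alpha_{t_k}}x+w_k\wh D(t_k,x),\qquad
w_k=\beta_{t_{k+1}}-\frac{\alpha_{t_{k+1}}}{\alpha_{t_k}}\beta_{t_k}
=\int_{t_k}^{t_{k+1}}\frac{\alpha_{t_{k+1}}}{\alpha_t}\phi_t\dd t .
\end{equation}
The last equality holds because $\phi_t/\alpha_t$ is the derivative of $\beta_t/\alpha_t$.

\subsection{Characteristic Fitting}
Draw $\cZ=(z^1,\dots,z^m)\sim\mu_0^{\otimes m}$ independently of $\cS$, and write $\wh Z_k^i=\wh Z_k(z^i)$. The generator $\wh g$ minimizes
\begin{equation}\label{eq:risk}
\frac{2}{mK^2}\sum_{i=1}^m\sum_{k=0}^{K-1}\Big\{\frac12|\wh Z_k^i-g(t_k,t_k,\wh Z_k^i)|^2
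+\sum_{\ell=k+1}^{K-1}|\wh Z_\ell^i-g(t_k,t_\ell,\wh Z_k^i)|^2\Big\}
\end{equation}
over a class $\sG$, and $\wh g_{t,s}=\wh g(t,s,\cdot)$. The results apply to any measurable choice of the minimizers $\wh D$ and $\wh g$.

\section{Convergence Rates Analysis}\label{sec:analysis}

We first fix the hypothesis classes and state two tools. We then treat the three stages of the method in order.

\subsection{Hypothesis Classes}\label{sec:classes}
The function $\Delta_t=\alpha_t^2+\sigma^2\beta_t^2$ is positive and $C^1$ on $[0,1]$. Hence
\[
p_t=\beta_t/\Delta_t,\qquad c_t=\sigma^2p_t,\qquad a_t=\alpha_t^2/\Delta_t=1-\beta_tc_t
\]
are nonnegative $C^1$ functions on $[0,1]$. The \emph{design constants} $L,B_0,\dots,B_6$ below may be any numbers not smaller than a threshold $B_*$, which depends only on $d$, $\sigma$ and the interpolant.

Let $S=B_0n^{\frac{d+1}{d+3}}$. The denoiser class $\sD$ is either of
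\begin{align*}
\sD_{\rm pre}&=\big\{c_tx+a_tf(t,p_tx):\ f\in N(L,S),\ |f|_\infty\le1,\ \|\nabla f\|_{\op}\le3d,\ |\partial_tf|\le B_1\big\},\\
\sD_{\rm net}&=\left\{D\in N(L,S):\
\begin{aligned}
&|D|_\infty\le B_2(1\vee|x|_\infty),\quad |\partial_tD|\le B_3(1\vee|x|_\infty),\\
&\|\nabla D\|_{\op}\le c_t+3d\,a_tp_t
\end{aligned}\right\},
\end{align*}
with the bounds imposed on $[0,T]\times\R^d$. For any $L_g\ge B_*$ and $S_g\ge B_*m^{\frac{d+2}{d+4}}$, the generator class is
\[
\sG=\left\{g\in N(L_g,S_g):\
\begin{aligned}
&|g|_\infty\le B_4\log^{1/2}m,\quad \|\nabla g\|_{\op}\le B_6,\\
&|\partial_tg|,\,|\partial_sg|\le B_5\log^{1/2}m
\end{aligned}\right\},
\]
with the bounds imposed for $0\le t\le s\le T$ and $x\in\R^d$.

\begin{remark}[Relation to the classes of~\cite{Ding}]
The denoiser class displayed in~\cite[Theorem 3.6]{Ding} involves a free radius $R$. The proof given there specifies the class to be $\sD_{\rm pre}$, and the later theorems use that choice. We also cover $\sD_{\rm net}$, which is the displayed class with its bounds imposed for every $R>1$. In~\cite{Ding}, the numbers $B_1,\dots,B_6$ are expressed through constants in regularity estimates. Those estimates remain true when the constants are enlarged, and our results hold for every sufficiently large choice.
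\end{remark}

\subsection{Regularity Properties}\label{sec:reg}
The next proposition collects what we need about the flow. Its content appears in~\cite{Ding}, and we prove it in Appendix~\ref{app:reg}.

\begin{proposition}[Regularity]\label{prop:reg}
The following hold for times in $[0,T]$. The constants in \textup{(a)--(c)} do not depend on the design constants.
\begin{enumerate}[(a)]
\item $D^*(t,x)=c_tx+a_tf^*(t,p_tx)$ for a $C^1$ map $f^*$ with values in $[0,1]^d$. Each component of $f^*$ is $C$-Lipschitz in time and $1$-Lipschitz in each space coordinate.
\item With $\kappa=d+\sigma^2$, we have $\E[e^{\langle w,X_1-D^*(t,X_t)\rangle}\mid X_t]\le e^{\kappa|w|^2}$ for all $w\in\R^d$.
\item The flow exists and satisfies $(g^*_{t,s})_\sharp\mu_t=\mu_s$, $|g^*_{t,s}(x)|\le C(1+|x|)$, and
\[
|g^*_{t,s}(x)-g^*_{t',s'}(x')|\le C(1+|x|)(|t-t'|+|s-s'|)+C|x-x'|.
\]
\item Every $D\in\sD\cup\{D^*\}$ is $(c_t+3d\,a_tp_t)$-Lipschitz in $x$ and satisfies
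\[
|D(t,x)|\le C(1+|x|),\qquad |D(t,x)-D(t',x)|\le C(1+|x|)|t-t'|.
\]
\end{enumerate}
\end{proposition}

\subsection{From Empirical to Population Risk}\label{sec:cells}
For all $t$ we have $|X_t|\le Y:=|X_0|+\sigma|W|+\sqrt d$. Fix $\theta\in(0,1/4]$, depending only on $\sigma$, such that $\E[Y^2e^{\theta Y^2}]<\infty$. The radius $R_n=(\theta^{-1}\log n)^{1/2}\ge1$ then satisfies
\begin{equation}\label{eq:tail}
\E\big[(R_n+|X_t|)^2\mathbf 1\{|X_t|>R_n\}\big]\le4\,\E\big[Y^2e^{\theta(Y^2-R_n^2)}\big]\le C/n .
\end{equation}

\begin{lemma}[Cell counting]\label{lem:cells}
Let $\tau$ be a $[0,T]$-valued random variable independent of $(X_0,X_1)$. Let $P$ be the law of $(\tau,X_\tau)$, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. There is a function $\omega_n$ of these draws with $\E\omega_n\le Cn^{-\frac2{d+3}}\log n$ such that
\[
Pu^2\le4P_nu^2+\omega_n
\]
holds simultaneously for all functions $u$ on $[0,T]\times\R^d$ satisfying
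\begin{equation}\label{eq:lip}
0\le u(t,x)\le R_n+|x|,\qquad |u(t,x)-u(t',x')|\le(1+|x|)|t-t'|+|x-x'|.
\end{equation}
\end{lemma}

We apply the lemma with $\tau$ uniform for the denoiser, and with $\tau=0$ for the generator.

\subsection{Analysis for Denoiser Matching}\label{sec:deno}

\begin{theorem}[Error of the denoiser]\label{thm:deno}
We have $\E_{\cS}\,\cE_T(\wh D)\le Cn^{-\frac2{d+3}}\log^2n$.
\end{theorem}

This recovers~\cite[Theorem 3.6]{Ding}. Lemma~\ref{lem:cells} reduces it to a bound at the sample points. The truncation radius and the covering number then occur in different terms, so their logarithms are not multiplied.

\subsection{Analysis for Exponential Integrator Sampling}\label{sec:ei}

\begin{theorem}[Error of the integrator]\label{thm:ei}
Let $e_k=\|\wh Z_k-Z_{t_k}\|_{L^2(\mu_0)}$. For every $\wh D\in\sD$,
\[
\max_{0\le k\le K}e_k^2\le C\Phi_T\big\{\cE_T(\wh D)+K^{-2}\big\}.
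\]
\end{theorem}

Since $W_2((\wh Z_K)_\sharp\mu_0,\mu_T)\le e_K$, the last two theorems give~\cite[Theorem 3.8]{Ding} with $K^{-2}$ in place of $K^{-1}$.

\subsection{Analysis for Characteristic Generator}\label{sec:main}

\begin{theorem}[Error of the characteristic generator]\label{thm:main}
Let Assumptions~\ref{as:prior} and~\ref{as:target} and Condition~\ref{cond} hold, and let $\sD$ and $\sG$ be as in Section~\ref{sec:classes}. For all $T\in(1/2,1)$, $n,m\ge2$ and $K\ge1$,
\begin{equation}\label{eq:main}
\E_{\cS}\E_{\cZ}\,\cD(\wh g)\le C\Phi_T\Big\{n^{-\frac2{d+3}}\log^2n+\frac1{K^2}\Big\}
+C\Big\{m^{-\frac2{d+4}}\log m+\frac{\log m}{K^2}\Big\},
\end{equation}
where $C$ does not depend on $L_g$ or $S_g$. If $K\gtrsim n^{\frac1{d+3}}\log^{1/2}m$ and $m\gtrsim n^{\frac{d+4}{d+3}}$, then
\begin{equation}\label{eq:rate}
\E_{\cS}\E_{\cZ}\,\cD(\wh g)\le C\Phi_Tn^{-\frac2{d+3}}\log^2n,
\end{equation}
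where $C$ also depends on the constants implied by $\gtrsim$.
\end{theorem}

In~\cite{Ding}, the rate~\eqref{eq:rate} is obtained for $K\gtrsim n^{2/(d+3)}\log m$, with $L_g$ constant and $S_g$ of order $m^{(d+2)/(d+4)}$. Theorem~\ref{thm:main} includes that case.

\section{Conclusions and Future Work}\label{sec:conclusion}

The convergence rate of the characteristic generator requires an upper bound on network size only to keep the denoiser from fitting noise. The Lipschitz constraints control every other statistical error.

We count cells in the ambient space, so our argument does not give the separate results of~\cite{Ding} for data near a low-dimensional subspace. Finding an equally short proof of those results is a natural next step. As in~\cite{Ding}, the bound is averaged over time and concerns exact empirical minimizers.

\appendix

\section*{Outline of the Appendices}
Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:supp} gives two standard facts about networks. Appendices~\ref{app:reg} to~\ref{app:main} prove the results of Section~\ref{sec:analysis} in the order in which they were stated. No result of~\cite{Ding} is used.

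\section{Related Work}\label{app:related}

\subsection{Error analysis for one-step models}
To our knowledge, the only earlier proof of this rate for the characteristic generator is the one in~\cite{Ding}. From it we keep the division into three stages, the representation of $D^*$ by a tilted mean, and the use of the envelope $c_t+3d\,a_tp_t$ to make the integrator stable. The error recursion for the integrator is classical; see~\cite{BB} for its use in Wasserstein bounds for diffusion samplers.

Other analyses concern different estimators. Boffi, Albergo and Vanden-Eijnden~\cite{BAV} bound the Wasserstein error by population distillation losses. Yakovlev~\cite{Yak} proves rates for self-distillation when the data lie near a smooth surface. Wang, Wang and Zhu~\cite{WWZ} analyze MeanFlow over a spline class. Closest in spirit is the work of Dou et al.~\cite{Dou} on consistency models with a Wasserstein-1 loss, where a Lipschitz constraint also takes the place of a bound on network size.

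\subsection{Origins of the tools}
Deducing generalization from a partition and its multinomial cell counts is the robustness method of Xu and Mannor~\cite{XM}. Lemma~\ref{lem:cells} is a one-sided multiplicative form of that idea. Its remainder is proportional to the number of cells divided by $n$, as for classical partitioning estimates~\cite[Chapter 4]{GKKW}. A related second-moment computation bounds local Rademacher complexities in~\cite[Lemma 13]{More}.

The noise estimate in Appendix~\ref{app:deno} is the standard offset bound for a finite class~\cite{LRS}. Lemma~\ref{lem:interp} is linear interpolation on the Kuhn triangulation. It was used for ReLU approximation by Yarotsky~\cite{Yar}, and for Lipschitz-preserving approximation by Hong and Kratsios~\cite{HK}. We prove it through the rounding formula for the Lov\'asz extension~\cite{Lovasz}.

\section{Supplemental Lemmas}\label{app:supp}

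\begin{lemma}[Interpolation]\label{lem:interp}
Let $Q\subset\R^q$ be a closed box with sides $l_1,\dots,l_q$, and let $u:Q\to\R$ be $\lambda_j$-Lipschitz in its $j$th variable for each $j$. For every integer $N\ge1$ there is a ReLU network $v$, with depth $O_q(1)$ and $O_q(N^q)$ nonzero parameters, such that $|v-u|\le\sum_j\lambda_jl_j/N$ on $Q$. On all of $\R^q$, it is bounded by $\sup_Q|u|$ and is $\lambda_j$-Lipschitz in its $j$th variable.
\end{lemma}

\begin{proof}
After an affine change of each variable, $Q=[0,N]^q$. For $x\in Q$ define
\[
v(x)=\int_0^1u(\lfloor x_1+r\rfloor,\dots,\lfloor x_q+r\rfloor)\dd r .
\]
Clearly $|v|\le\sup_Q|u|$. Rounding moves each coordinate by at most $1$, which gives the error bound. The Lipschitz bounds follow from $\int_0^1|\lfloor y+r\rfloor-\lfloor y'+r\rfloor|\dd r=|y-y'|$.

Measuring the set of $r$ for which the rounded point equals $k$ gives
\[
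v(x)=\sum_{k\in\{0,\dots,N\}^q}u(k)\psi(x-k),\qquad
\psi(y)=\big(1-\max\{0,y_1,\dots,y_q\}+\min\{0,y_1,\dots,y_q\}\big)_+ .
\]
Since $\max\{y,y'\}=y+(y'-y)_+$ and $y=y_+-(-y)_+$, the function $\psi$ is a ReLU network of size $O_q(1)$. To extend $v$ to $\R^q$, precompose it with the clipping map $x_j\mapsto(x_j)_+-(x_j-N)_+$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
Fix $n$ points of $\R^{d+1}$ and $H\ge1$. Consider the $\R^d$-valued networks in $N(L,S)$ whose values at these points lie in $[-H,H]^d$. Their arrays of values have a $(1/n)$-cover in the maximum norm with at most $\exp(CS\log S\log(nH))$ elements.
\end{lemma}

\begin{proof}
We use the same two published bounds as~\cite{Ding}. First, a fixed real-valued architecture of bounded depth, with $O(S)$ units and parameters and with ReLU or ReQU activations, has pseudo-dimension $O(S\log S)$~\cite[Theorem 7]{BHLM}. Second, a $[-H,H]$-valued class of pseudo-dimension $V$ has, on $n$ points, a $\delta$-cover in the maximum norm with at most $(1+2nH/\delta)^V$ elements~\cite[Theorem 12.2]{AB}.

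After units without a nonzero outgoing weight are deleted, a network in $N(L,S)$ has at most $S$ hidden units. Thus at most $S^{CS}$ architectures occur. Apply the two bounds to each architecture and each output coordinate.
\end{proof}

\section{Proof of Results in Section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) Write $X_t=\beta_tU+G$ with $G=\alpha_tX_0+\sigma\beta_tW\sim\mathcal N(0,\Delta_tI_d)$. The Gaussian vector $G'=\sigma W-c_tG$ has covariance $\sigma^2a_tI_d$ and is uncorrelated with $G$. Hence it is independent of $(U,X_t)$, and
\begin{equation}\label{eq:split}
X_1=c_tX_t+a_tU+G' .
\end{equation}
By Bayes' rule, $\E[U\mid X_t=x]=f^*(t,p_tx)$, where $f^*(t,y)$ is the mean of the probability measure proportional to $\exp(\langle y,u\rangle-\beta_tp_t|u|^2/2)\,\nu(\mathrm du)$. With covariances taken under this measure,
\[
\partial_{y_j}f_i^*=\Cov(u_i,u_j),\qquad
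\partial_tf_i^*=-\tfrac12\,\partial_t(\beta_tp_t)\Cov(u_i,|u|^2).
\]
The bounds follow because $u\in[0,1]^d$.

(b) By~\eqref{eq:split}, $X_1-D^*(t,X_t)=a_t(U-\E[U\mid X_t])+G'$. The variable $\langle w,U\rangle$ lies in an interval of length at most $\sqrt d\,|w|$, and $a_t\le1$. Hoeffding's lemma and the independence of $G'$ give the bound $\exp((d/8+\sigma^2/2)|w|^2)$.

(c) Inserting (a) into~\eqref{eq:b} gives
\[
b^*(t,x)=\frac{\dot\Delta_t}{2\Delta_t}\,x+\frac{\alpha_t^2\dot\beta_t-\alpha_t\dot\alpha_t\beta_t}{\Delta_t}\,f^*(t,p_tx).
\]
Both coefficients extend continuously to $[0,1]$. So $b^*$ and $\nabla b^*$ are continuous, $|b^*|\le C(1+|x|)$, and $\|\nabla b^*\|_{\op}\le C$. The flow therefore exists in both time directions and is $C^1$. Gr\"onwall's inequality gives the growth bound and the Lipschitz bound in $x$, and the ODE then gives the bound in $s$. The bound in $t$ follows from these, since $g^*_{t,s}=g^*_{t',s}\circ g^*_{t,t'}$.

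For $\varphi\in C_c^\infty(\R^d)$, the function $v(t,x)=\varphi(g^*_{t,s}(x))$ has bounded spatial gradient and is constant along trajectories. Thus $\partial_tv=-\langle\nabla v,b^*\rangle$, and by~\eqref{eq:b},
\[
\frac{\mathrm d}{\mathrm dt}\E\,v(t,X_t)=\E\big\langle\nabla v(t,X_t),\dot X_t-b^*(t,X_t)\big\rangle=0 .
\]
Hence $\E\varphi(g^*_{t,s}(X_t))=\E\varphi(X_s)$, which says that $(g^*_{t,s})_\sharp\mu_t=\mu_s$.

(d) For $\sD_{\rm net}$ this is immediate from the definition. For $\sD_{\rm pre}$ and $D^*$ it follows from the bounds on $f$ and $f^*$, because $a$, $c$ and $p$ are $C^1$ on $[0,1]$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:cells}}\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $N=\lceil n^{1/(d+3)}\rceil$, and partition $[0,T]\times[-R_n,R_n]^d$ into $N^{d+1}$ cells by cutting each side into $N$ equal parts. By~\eqref{eq:lip}, on each cell $u$ is at most $H=CR_n$ and oscillates by at most $\varepsilon=CR_n/N$.

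Take a cell $Q$ with $\pi_Q=P(Q)>0$, and put $\wh\pi_Q=P_n(Q)$. Expanding the square shows that $\pi_Q\le2\wh\pi_Q+(\wh\pi_Q-\pi_Q)^2/\pi_Q$. Therefore
\[
\int_Qu^2\dd P\le2\pi_Q\inf_Qu^2+2\varepsilon^2\pi_Q
\le4\int_Qu^2\dd P_n+2H^2\frac{(\wh\pi_Q-\pi_Q)^2}{\pi_Q}+2\varepsilon^2\pi_Q .
\]
Sum over these cells and use~\eqref{eq:tail} outside the box. This gives the claimed inequality with
\[
\omega_n=2H^2\sum_{Q:\,\pi_Q>0}\frac{(\wh\pi_Q-\pi_Q)^2}{\pi_Q}+2\varepsilon^2+\frac Cn ,
\]
which does not depend on $u$. Since $\E(\wh\pi_Q-\pi_Q)^2\le\pi_Q/n$,
\[
\E\omega_n\le CR_n^2\big(N^{d+1}/n+N^{-2}\big)\le Cn^{-\frac2{d+3}}\log n .\qedhere
\]
\end{proof}

\section{Proof of Results in Section~\ref{sec:deno}}\label{app:deno}

\begin{proof}[Proof of Theorem~\ref{thm:deno}]
\emph{Step 1. A comparison denoiser.}
Let $N=\lceil n^{1/(d+3)}\rceil$ and $\bar p=\max_{[0,1]}p_t$. Apply Lemma~\ref{lem:interp} to the components of $f^*$ on $[0,T]\times[-\bar pR_n,\bar pR_n]^d$. The resulting network $f^0$ has size $O(n^{(d+1)/(d+3)})$ and satisfies $|f^0|_\infty\le1$, $\|\nabla f^0\|_{\op}\le d$ and $|\partial_tf^0|\le C$. So $D^0=c_tx+a_tf^0(t,p_tx)$ belongs to $\sD_{\rm pre}$ if $B_*$ is large enough. The error $|D^0-D^*|$ is at most $CR_n/N$ for $|x|\le R_n$, and at most $2\sqrt d$ everywhere. By~\eqref{eq:tail},
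\begin{equation}\label{eq:D0}
\cE_T(D^0)\le Cn^{-\frac2{d+3}}\log n .
\end{equation}

If $\sD=\sD_{\rm net}$, we also turn each coefficient $\gamma\in\{a,c,p\}$ into a network. Lemma~\ref{lem:interp} gives a $C$-Lipschitz network $\gamma_N$ with $|\gamma_N-\gamma|\le C/N$ on $[0,T]$. Then $\tilde\gamma=(\gamma_N-C/N)_+$ satisfies $0\le\tilde\gamma\le\gamma\le\tilde\gamma+2C/N$. Replacing each $\gamma$ by $\tilde\gamma$ keeps the bound $\|\nabla D^0\|_{\op}\le c_t+d\,a_tp_t$ and changes $D^0$ by at most $C(1+|x|)/N$. Products are computed exactly by ReQU units, as $4yy'=(y+y')^2-(y-y')^2$. For large $B_*$, the modified $D^0$ thus lies in $\sD_{\rm net}$ and satisfies~\eqref{eq:D0}.

\smallskip
\emph{Step 2. Reduction to the noise term.}
Identify a function with its array of values at the design points $(t^i,X^i)$. Write $\langle u,v\rangle_n=\frac1n\sum_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_n$. Put
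\[
\xi_i=X_1^i-D^*(t^i,X^i),\quad \wh u=\wh D-D^*,\quad u^0=D^0-D^*,\quad J(u)=4\langle\xi,u\rangle_n-\|u\|_n^2 .
\]
Minimality of $\wh D$ gives $\|\xi-\wh u\|_n^2\le\|\xi-u^0\|_n^2$, which rearranges to
\[
\|\wh u\|_n^2\le2\|u^0\|_n^2-4\langle\xi,u^0\rangle_n+J(\wh u).
\]
The middle term has mean zero. By Proposition~\ref{prop:reg}(d), $|\wh u|/C$ satisfies~\eqref{eq:lip}. Lemma~\ref{lem:cells} with $\tau$ uniform on $[0,T]$ gives $\cE_T(\wh D)\le4\|\wh u\|_n^2+C\omega_n$, and so
\begin{equation}\label{eq:basic}
\E\,\cE_T(\wh D)\le8\,\cE_T(D^0)+4\,\E J(\wh u)+Cn^{-\frac2{d+3}}\log n .
\end{equation}

\smallskip
\emph{Step 3. The noise term.}
Let $\E'$ denote expectation given the design points. Under it the $\xi_i$ are independent. For a fixed array $u$ and $\lambda=1/(16\kappa)$, Proposition~\ref{prop:reg}(b) gives
\[
\E'e^{\lambda nJ(u)}\le\exp\big((16\kappa\lambda^2-\lambda)n\|u\|_n^2\big)=1 .
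\]
By Jensen's inequality, $\E'\max_{u\in\cU}J(u)\le16\kappa n^{-1}\log|\cU|$ for any finite set $\cU$ of arrays determined by the design.

Let $M=C(1+\frac1n\sum_i|X^i|^2)^{1/2}\ge1$, with $C$ so large that $\|D\|_n\le M$ for all $D\in\sD\cup\{D^*\}$. For $\sD_{\rm pre}$, apply Lemma~\ref{lem:cover} to $f$ at the points $(t^i,p_{t^i}X^i)$ with $H=1$. For $\sD_{\rm net}$, apply it to $D$ with $H=\sqrt nM$. In both cases we obtain a set $\cU$, with $\log|\cU|\le CS\log S\log(nM)$, that approximates every $D-D^*$ within $\sqrt d/n$ in $\|\cdot\|_n$. Hence
\[
J(\wh u)\le\max_{u\in\cU}J(u)+C(\|\xi\|_n+M)/n .
\]
Since $\E\|\xi\|_n\le C$ and $\E\log M\le\E M\le C$, we get
\[
\E J(\wh u)\le Cn^{-1}S\log S\log n\le Cn^{-\frac2{d+3}}\log^2n .
\]
Insert this and~\eqref{eq:D0} into~\eqref{eq:basic}.
\end{proof}

\section{Proof of Results in Section~\ref{sec:ei}}\label{app:ei}

\begin{proof}[Proof of Theorem~\ref{thm:ei}]
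\emph{Step 1. Stability.}
In this step, unprimed coefficients are evaluated at $t_k$ and primed ones at $t_{k+1}$. By Proposition~\ref{prop:reg}(d), the Lipschitz constant of $E_k$ is at most $\alpha'/\alpha+w_kc+3d\,(p/\Delta)\,\alpha^2w_k$. Since $\alpha'\le\alpha$, $1-\beta c\ge0$, and $\alpha^2$ and $\beta$ are Lipschitz in time,
\begin{align*}
\frac{\alpha'}{\alpha}+w_kc&=\frac{\alpha'}{\alpha}(1-\beta c)+\beta'c\le1+(\beta'-\beta)c\le1+Ch,\\
\alpha^2w_k&=\alpha^2(\beta'-\beta)+\alpha\beta(\alpha-\alpha')\le(\beta'-\beta)+(\alpha^2-\alpha'^2)\le Ch .
\end{align*}
So $E_k$ is $(1+Ch)$-Lipschitz.

\smallskip
\emph{Step 2. Local error.}
By~\eqref{eq:b}, the derivative of $Z_t/\alpha_t$ is $\phi_tD^*(t,Z_t)/\alpha_t$. Integrating and subtracting~\eqref{eq:ei} gives
\[
Z_{t_{k+1}}-E_k(Z_{t_k})=\int_{t_k}^{t_{k+1}}\frac{\alpha_{t_{k+1}}}{\alpha_t}\phi_t\big\{D^*(t,Z_t)-\wh D(t_k,Z_{t_k})\big\}\dd t .
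\]
On this interval $\alpha_{t_{k+1}}\le\alpha_t$, and Proposition~\ref{prop:reg}(c),(d) gives
\[
|\wh D(t,Z_t(z))-\wh D(t_k,Z_{t_k}(z))|\le Ch(1+|z|).
\]
Put $\eta_t=\|D^*(t,\cdot)-\wh D(t,\cdot)\|_{L^2(\mu_t)}$. As $(Z_t)_\sharp\mu_0=\mu_t$, Minkowski's inequality and Step 1 yield
\[
e_{k+1}\le(1+Ch)e_k+\int_{t_k}^{t_{k+1}}\phi_t(\eta_t+Ch)\dd t .
\]
Since $e_0=0$ and $(1+Ch)^K\le\exp(C)$, it follows that $\max_ke_k\le C\int_0^T\phi_t(\eta_t+h)\dd t$. The Cauchy--Schwarz inequality and $\int_0^T\eta_t^2\dd t=T\cE_T(\wh D)$ finish the proof.
\end{proof}

\section{Proof of Results in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\cS$. For functions of $z\in\R^d$, let $\|\cdot\|$ be the norm of $L^2(\mu_0)$, and let $\|\cdot\|_m$ be the empirical $L^2$-norm on $z^1,\dots,z^m$.

\smallskip
\emph{Step 1. Both risks are norms.}
Let $(t,s)$ be uniform on the triangle $0\le t\le s<T$, and write $\|\cdot\|_\triangle$ for the corresponding $L^2$-norm. Put $k=\lfloor t/h\rfloor$ and $\ell=\lfloor s/h\rfloor$. For $g\in\sG$ define
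\[
r_g(z)=\|Z_s(z)-g(t,s,Z_t(z))\|_\triangle,\qquad
\wh r_g(z)=\|\wh Z_\ell(z)-g(t_k,t_\ell,\wh Z_k(z))\|_\triangle .
\]
Each pair $k<\ell$ has probability $2/K^2$, and each pair $k=\ell$ has probability $1/K^2$. Hence the empirical risk~\eqref{eq:risk} is exactly $\|\wh r_g\|_m^2$. For $z\sim\mu_0$, the pair $(g(t,s,Z_t),Z_s)$ couples $g(t,s,\cdot)_\sharp\mu_t$ with $\mu_s$, so $\cD(g)\le\|r_g\|^2$.

\smallskip
\emph{Step 2. The two residuals are close.}
Move from $(t,s)$ to $(t_k,s)$ and then to $(t_k,t_\ell)$, a path inside the triangle. The Lipschitz constraints in $\sG$ and the triangle inequality give, for every $g\in\sG$,
\[
|r_g-\wh r_g|\le\rho:=C\big(h\log^{1/2}m+\|Z_t-\wh Z_k\|_\triangle+\|Z_s-\wh Z_\ell\|_\triangle\big).
\]
By Proposition~\ref{prop:reg}(c), $\|Z_t-\wh Z_k\|\le Ch+e_k$ and $\|Z_s-\wh Z_\ell\|\le Ch+e_\ell$ for each $(t,s)$. Fubini's theorem gives
\begin{equation}\label{eq:rho}
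\|\rho\|^2\le C\big(K^{-2}\log m+\max_ke_k^2\big).
\end{equation}

\smallskip
\emph{Step 3. A comparison generator.}
Let $N=\lceil m^{1/(d+4)}\rceil$. On $[0,T]^2\times[-R_m,R_m]^d$, the flow $g^*$ is bounded by $CR_m$, is $CR_m$-Lipschitz in each time, and is $C$-Lipschitz in space. These constants do not depend on the design constants. If $B_*$ is large enough, Lemma~\ref{lem:interp} applied to each component therefore gives a network $g^0\in\sG$. Its error $|g^0-g^*|$ is at most $CR_m/N$ for $|x|\le R_m$, and at most $C(R_m+|x|)$ everywhere. By~\eqref{eq:tail},
\begin{equation}\label{eq:g0}
\|r_{g^0}\|^2\le Cm^{-\frac2{d+4}}\log m .
\end{equation}

\smallskip
\emph{Step 4. Conclusion.}
Step 2 and the minimality of $\wh g$ give
\[
\|r_{\wh g}\|_m\le\|\wh r_{\wh g}\|_m+\|\rho\|_m\le\|\wh r_{g^0}\|_m+\|\rho\|_m\le\|r_{g^0}\|_m+2\|\rho\|_m .
\]
By Proposition~\ref{prop:reg}(c) and the constraints in $\sG$, every $r_g$ is $C$-Lipschitz and satisfies $r_g(z)\le C(R_m+|z|)$. Lemma~\ref{lem:cells}, with $\tau=0$ and sample size $m$, thus applies to $r_{\wh g}/C$:
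\[
\cD(\wh g)\le\|r_{\wh g}\|^2\le4\|r_{\wh g}\|_m^2+C\omega_m\le8\|r_{g^0}\|_m^2+32\|\rho\|_m^2+C\omega_m .
\]
The functions $r_{g^0}$ and $\rho$ do not depend on $\cZ$, so
\[
\E_{\cZ}\,\cD(\wh g)\le8\|r_{g^0}\|^2+32\|\rho\|^2+Cm^{-\frac2{d+3}}\log m .
\]
Insert~\eqref{eq:rho} and~\eqref{eq:g0}, take the expectation over $\cS$, and apply Theorems~\ref{thm:ei} and~\ref{thm:deno}. This proves~\eqref{eq:main}. No upper bound on $L_g$ or $S_g$ was used.

Under the additional conditions on $K$ and $m$, both expressions in braces in~\eqref{eq:main} are at most $Cn^{-2/(d+3)}\log^2n$. Finally, $\phi_t\ge\dot\beta_t\ge0$ and the Cauchy--Schwarz inequality give $\Phi_T\ge\beta_T^2\ge\beta_{1/2}^2>0$, which yields~\eqref{eq:rate}.
\end{proof}

\end{document}
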